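# Simultaneous Inference of Cancer Subtypes, Pathways, and Progression under Linear Independence and Logarithmic Separation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cancer cohort usually mixes subtypes that alter different pathways in different orders. We ask when unlabeled, noisy, cross-sectional mutation data determine the subtypes, their pathways, and their progression. We study mixtures of $r$ pathway linear progression models on $n$ genes. Each subtype has its own unknown groups of mutually exclusive genes, its own gene frequencies, and its own order. Pathways of different subtypes may coincide or overlap.

We assume that the frequency vectors of distinct pathways are linearly independent and that the error rates are known. For subtypes of equal length, we prove that the pathways and the distribution of progression states are identifiable if distinct final states differ in at least $2\lfloor\log_2(r+1)\rfloor+1$ pathways. Unequal lengths need a larger multiple of $\log r$. When the conditioning, the state probabilities, and the noise margin are at least inverse polynomial, our algorithm recovers them with $n^{O(\log 2r)}$ samples and time. We show that independence cannot be dropped, and that the separation and the exponent are optimal up to constant factors in the worst case.

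## 1. INTRODUCTION

Two patients with the same cancer may share few mutated genes and still have followed the same course, since a pathway can be altered through any one of several genes. Raphael and Vandin (2015) built a model on this observation. Genes are divided into pathways, a tumor has at most one driver mutation in each pathway, and the pathways are hit in a fixed order. They showed that the division and the order can be inferred together from one sample per patient.

Their model gives all patients the same pathways and the same order. In their conclusions they proposed allowing different models for different groups of patients, as well as richer progression among pathways. They expected reconstruction from finitely many samples to be difficult in these settings.

The difficulty is that subtypes produce the same signals as pathways and progression. Genes from different subtypes look mutually exclusive, and genes from one subtype co-occur. Clustering the patients first does not solve the problem, because an early tumor may have too few mutations to reveal its subtype. In this article we give conditions under which subtypes, pathways, and progression can be recovered together, and we determine the worst-case cost up to a constant in the exponent.

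### 1.1. Previous work

Raphael and Vandin (2015) proved that, for one subtype with uniform gene frequencies and very rare errors, the optimum of their integer program is correct given enough samples. Later methods infer unknown pathways together with a partial order (Cristea et al., 2017), a probabilistic linear order (Mohaghegh Neyshabouri et al., 2020), or a tree (Mohaghegh Neyshabouri and Lagergren, 2022). Beerenwinkel et al. (2005) fitted mixtures of trees on individual genetic events. The closest model is that of Khakabimamaghani et al. (2019), who infer subtype-specific pathway orders. We know of no identifiability theorem or efficient recovery guarantee for mixtures with unknown, subtype-specific pathways.

If all subtypes used one known division of the genes, we would have a mixture of product distributions. These are well studied (Allman et al., 2009; Gordon et al., 2023), and moments of logarithmic order are known to determine mixtures of subcubes (Chen and Moitra, 2019). Here the division is unknown and changes from one component to another.

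Algebraically, our task is to decompose a sum of products of linear forms. Algorithms with exact evaluations are known for a constant number of multilinear terms (Bhargava et al., 2021) and for terms that share few factors (Baraskar et al., 2024a). Chandra et al. (2023) give a noise-tolerant framework under nondegeneracy conditions. Finding a basis in which a general polynomial is sparse is NP-hard (Baraskar et al., 2024b). In our setting the terms may share almost all their factors, they are mixed with the terms of earlier stages, and only noisy Taylor coefficients of low order are used.

We borrow several ideas:

- Kayal (2012) recovered hidden coordinates from the first-order differential equations that a polynomial satisfies. We use equations of logarithmic order.
- Isolating monomials with Euler operators is standard; Bläser et al. (2026) give a recent use.
- Our halving and prefix arguments adapt those of population recovery (Dvir et al., 2012; Wigderson and Yehudayoff, 2016).
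- The potential in Lemma 5.2 is that of the weighted majority algorithm (Littlestone and Warmuth, 1994).
- The final diagonalization follows Jennrich's method (see Leurgans et al., 1993).
- Theorem 2.3 uses nuclear norm decomposition (Chandrasekaran et al., 2011).

### 1.2. Contributions

First, we prove identifiability for linearly independent pathways, known error rates, and subtypes of equal length whose final states are logarithmically separated. No genericity is assumed. A subtype need not have a gene or a pathway of its own, and its early stages may coincide with those of other subtypes.

Second, we give an algorithm under the same assumptions, with a larger logarithmic separation if lengths are unequal. If subtypes have at most $K$ pathways, it uses only the joint mutation frequencies of $O(\min\{K,\log 2r\})$ genes at a time. It is polynomial in $n$ and the inverse conditioning parameters whenever $r$ or $K$ is bounded. It also covers partial orders within a subtype. If no gene has leverage above $1/4$, the passenger mutation rates can be learned from the same data.

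Third, we prove lower bounds. Separation $\frac15\log_2 r$ can leave the pathways undetermined. Without linear independence, the first event of every subtype can be undetermined at any separation. Under our assumptions, $n^{\Omega(\log r)}$ samples can be necessary when $\log_2 r\le\sqrt n$, regardless of running time.

## 2. METHODS AND ALGORITHMS

### 2.1. Model and problem definition

A *pathway* is a probability vector on the $n$ genes. Its support is its gene set, and its entries give the probability that each gene supplies the driver mutation. A *subtype* is a sequence of at least two pathways with pairwise disjoint supports. A model has $r$ subtypes, the longest of length $K$. Let $w_1,\dots,w_N$ be the distinct pathways that occur in the model, and let $W$ be the $N\times n$ matrix with these rows.

**Mixture of pathway linear progression models.** Samples are generated independently as follows.

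1. Draw a subtype and a stage $t$ between $0$ and the length of that subtype. Their joint distribution is arbitrary, provided every pair with $t\ge1$ has positive probability. Let $A\subseteq[N]$ be the set of the first $t$ pathways of the subtype.
2. For each $a\in A$, independently draw a gene from $w_a$. Let $Y\in\{0,1\}^n$ indicate the genes drawn.
3. Independently for each gene $g$, change a $0$ to a $1$ with probability $\alpha_g$, and a $1$ to a $0$ with probability $\beta_g$. Only the resulting vector $X$ is observed.

We assume $\gamma_g:=1-\alpha_g-\beta_g\ge\gamma>0$. A gene may belong to no pathway.

Let $\mu_A$ be the probability of the set $A$, and call $A$ a *state* if $\mu_A>0$. The set of all pathways of a subtype is its *final state*. Let $q\le r$ be the number of distinct final states. The *separation* is
$$\Delta=\min\{|A\setminus B| : A\ne B\text{ final states}\},$$
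with $\Delta=\infty$ if $q=1$.

Subtypes may have the same final state and different orders. In particular, a subtype can be given a partial order on its pathways, with any positive distribution on the order ideals. It suffices to take one linear extension through each ideal. This increases $r$ and leaves $q$ and $\Delta$ unchanged.

**Subtype reconstruction problem.** From samples of $X$, recover the pathways $w_a$ and the distribution $\mu$, up to relabeling of the pathways.

Given the error rates, these objects determine the law of $X$, so they contain everything that cross-sectional data can say about order. They determine the order of each subtype whenever every state of size $t\ge2$ contains exactly one state of size $t-1$. This holds, for example, when subtypes begin with a common sequence and then branch into pathways of their own. Some such condition is needed: equal mixtures of the orders $\{abcd,\ badc\}$ and $\{abdc,\ bacd\}$, with uniform stages, have the same $\mu$.

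### 2.2. Conditions for reconstruction with errors

We assume that $w_1,\dots,w_N$ are linearly independent. This holds if every pathway has a gene of its own. More generally, it holds for almost all frequencies if the gene sets have a system of distinct representatives. We also assume one of the following conditions.

- **(S1)** All subtypes have length $K$, and $\Delta\ge2\lfloor\log_2(q+1)\rfloor+1$.
- **(S2)** All subtypes have length $K$, $\Delta\ge3$, and each final state contains two pathways that lie in no other final state.
- **(S3)** The lengths are arbitrary, and $\Delta\ge C_0\log_2(2r)$ for a sufficiently large absolute constant $C_0$.

The first theorem says that a separated model is the unique parsimonious explanation of its data among models with independent pathways. The competing model need not be separated. Proofs are given in the Appendix.

**Theorem 2.1.** *Consider a model with linearly independent pathways that satisfies (S1). Suppose a second model has linearly independent pathways, at most $q$ final states, the same error rates, and the same law of $X$. Then the two models have the same pathways and the same $\mu$.*

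The main result makes recovery efficient and stable under sampling error.

**Theorem 2.2.** *Suppose that $W$ has rank $N$ and smallest singular value at least $\sigma$, that every state has probability at least $\theta$, and that one of (S1)–(S3) holds. Let $d=\min\{K,\log_2(2r)\}$ and $\varepsilon,\delta\in(0,1)$. There is a randomized algorithm that is given the error rates, $r,q,K,\sigma,\theta$, and the condition that holds, and uses*
$$\left(\frac{n}{\sigma\gamma}\right)^{O(d)}\left(\frac1{\theta\varepsilon}\right)^{O(1)}\log\frac2\delta$$
*samples and arithmetic operations. With probability at least $1-\delta$ it returns, up to relabeling, every pathway within $\ell_1$ error $\varepsilon$, the exact set of states, and $\mu$ within $\ell_1$ error $\varepsilon$. It uses only joint frequencies of $O(d)$ genes.*

If every positive entry of $W$ exceeds $2\varepsilon$, thresholding gives the gene sets exactly.

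Exclusivity can also reveal the passenger rates. Define the *leverage* $\ell_g$ as the $g$th diagonal entry of the orthogonal projector onto the row space of $W\operatorname{diag}(\gamma_1,\dots,\gamma_n)$. For disjoint uniform pathways and equal $\gamma_g$, a gene in a pathway of size $s$ has leverage $1/s$.

**Theorem 2.3.** *Suppose $\ell_g\le1/4$ for every gene. Without knowing any error rate, one can estimate all $\alpha_g$ within $\zeta\in(0,1)$, with probability at least $1-\delta$, using $(n/\zeta)^{O(1)}\log(2/\delta)$ samples and operations. Under this condition Theorem 2.2 holds with the $\alpha_g$ unknown, provided $\gamma$ is given and either the $\beta_g$ are known or $\beta_g=\alpha_g$ for all $g$.*

### 2.3. Algorithm

Give each gene a variable $x_g$, and put $z_a=\langle w_a,x\rangle$ and $z^A=\prod_{a\in A}z_a$. The pathways in a state have disjoint supports, so
$$F(x):=\mathbf E\prod_g x_g^{Y_g}=\sum_A\mu_Az^A .$$
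The Taylor coefficients of $F$ at the all-ones vector can be estimated in spite of the errors, because
$$F(\mathbf 1+y)=\sum_{S\subseteq[n]}y^S\;\mathbf E\prod_{g\in S}\frac{X_g-\alpha_g}{\gamma_g}.\tag{1}$$

Let $T=\sum_{A\text{ final}}\mu_Az^A$. The algorithm studies the differential equations satisfied by $T$. For example, $z_1z_2z_3+z_4z_5z_6$ is annihilated by $z_1\partial_{z_1}-z_2\partial_{z_2}$, which expresses that pathways 1 and 2 always occur together. Such equations can be found by linear algebra in the variables $x$, before the pathways are known.

Separation forces every degree-preserving equation of low order for $T$ to hold for each term $z^A$ individually. The equations therefore survive any rescaling of the pathways. Mixing one pathway into another creates a new monomial, and an equation of logarithmic order detects it. The pathways are thus the eigenvectors of the infinitesimal substitutions that respect the equations.

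After estimating the coefficients (1) for $|S|=O(d)$, the algorithm has four steps.

1. Extract the low-order Taylor coefficients of $T$ by linear programming.
2. Compute the approximate equations of $T$, and then the space of matrices that respect them.
3. Diagonalize a random matrix in this space to obtain the pathways.
4. Recover $\mu$, adding one pathway at a time.

Stability comes from Lemma 5.2. It shows that a polynomial whose exponents lie near $r$ chains is controlled by its Taylor coefficients of order $O(\log 2r)$, however long the chains are.

## 3. LIMITS OF RECONSTRUCTION

### 3.1. Separation and independence

**Theorem 3.1.**

*(a) For every $k\ge17$ there are two models with no common pathway and the same law of $X$. Each has linearly independent pathways, $r=q=2^k$ subtypes of equal length, and $\Delta>k/5$. There is also such a pair with $r=q=2$ and $\Delta=2$.*

*(b) There are models with three subtypes, linearly dependent pathways, and arbitrarily large finite $\Delta$, in which exchanging the first two pathways of every subtype changes $\mu$ but not the law of $X$.*

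For two subtypes of equal length, the separation $3$ in (S1) is therefore exact. In general, (S1) has the right order of growth.

### 3.2. Number of samples

**Theorem 3.2.** *Fix $\alpha_g=\beta_g=p\in(0,1/2)$. There is $c_p>0$ with the following property. For $k\ge2$ and $n\ge20k$, there are two models satisfying (S1), with $r=2^k$, $K=10k$, $\sigma\ge n^{-1/2}$, and $\theta\ge1/(Kr)$, that have no final state in common. Any test that identifies each of them with probability at least $2/3$ needs at least $(c_pn/k)^{k/20}$ samples.*

For $k\le\sqrt n$ and large $n$, this is $n^{\Omega(\log r)}$. Theorem 2.2 gives $n^{O(\log r)}$ for the same models.

## 4. CONCLUSIONS

With linearly independent pathways, known error rates, and logarithmically separated final states, cross-sectional data determine the pathways of a mixed cohort and the distribution of its progression states. This includes the earliest stages, at which individual tumors may be impossible to classify.

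The results are theoretical. The constants in the exponent are large, and we have not run the algorithm on tumor data. Linear independence excludes subtypes that divide the same genes differently with exactly uniform frequencies. Theorem 3.1(b) shows that dependent pathways require either another assumption or a weaker conclusion. The best constant in the separation for equal lengths, which lies between $1/5$ and $2$, remains open.

## 5. APPENDIX

### 5.1. Notation and lemmas

Let $V$ be the span of the pathways, and let $v_{N+1},\dots,v_n$ be an orthonormal basis of $V^\perp$. For $b>N$ put $w_b=v_b+(1-\langle v_b,\mathbf 1\rangle)w_1$. Then $z_a=\langle w_a,x\rangle$, for $a\in[n]$, is a coordinate system in which $x=\mathbf 1$ becomes $z=\mathbf 1$. The change of coordinates and its inverse have norm at most $n^{O(1)}/\sigma$. Note that $2\le K\le n$ and $\sigma\le1$.

We identify sets with their indicator vectors and measure distances between exponents in $\ell_1$. For $H=\sum_uH_uz^u$, the *support* is $\{u:H_u\ne0\}$, and $\|H\|=\sum_u|H_u|$. The *jet* $J_DH$ is the vector of Taylor coefficients of $H$ at $\mathbf 1$ of order at most $D$. Let
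$$U_k=\operatorname{span}\Big\{x^u\partial_x^v:\ \sum_g u_g=\sum_g v_g\le k\Big\}.$$
This space has the same description in any linear coordinates. Its operators preserve degree and move $z$-exponents by at most $2k$. For operators, matrices, and jets, $|\cdot|$ is the Euclidean norm of the coefficients in the variables $x$.

Put $\Lambda=(n/\sigma)^d/\theta$. Write $s\lesssim t$ if $s\le\Lambda^{O(1)}t$, and call an object *moderate* if its norm is $\lesssim1$. All constants in $O(\cdot)$ are absolute. For $k,D=O(d)$, the spaces of operators and jets have moderate dimension. Changing between $x$ and $z$, or between $\ell_p$ norms, costs a moderate factor on these spaces. Differentiating monomials gives, for $P\in U_k$ and $\deg H\le K$,
$$\|PH\|\lesssim|P|\,\|H\|,\qquad |J_DH|\lesssim\|H\|,\qquad |J_D(PH)|\lesssim|P|\,|J_{D+k}H|.\tag{2}$$
Moreover, $J_D(PH)$ is an explicit bilinear function of $P$ and $J_{D+k}H$. The same statements hold for first partial derivatives.

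For a polynomial $\varphi$ of degree $k$, put $[\varphi]=\varphi(z_1\partial_{z_1},\dots,z_n\partial_{z_n})\in U_k$. Then $[\varphi]z^u=\varphi(u)z^u$. If $\varphi$ is a product of $O(d)$ factors $u_a-v$ with $0\le v\le K$, then $[\varphi]$ is moderate.

**Lemma 5.1.** *On any set of $M$ points of $\{0,1\}^n$, every function with values in $[-1,1]$ is a linear combination of products of at most $\log_2M$ factors $u_a$ or $1-u_a$. The absolute values of the coefficients can be chosen to sum to at most $2(4n)^{\log_2M}$.*

**Proof.** Let $f$ be a nonzero function on the points. If some coordinate splits the points into two parts that each carry at least a fraction $1/(4n)$ of $\|f\|_1$, restrict $f$ to the part with fewer points and repeat. This stops after at most $\log_2M$ rounds.

At that time, deleting the lighter part for every coordinate leaves a single point with at least $3/4$ of the remaining mass. Hence some admissible product $\varphi$ satisfies
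$$\Big|\sum_uf(u)\varphi(u)\Big|\ge\frac{\|f\|_1}{2(4n)^{\log_2M}}$$
for the original $f$. Since $f$ was arbitrary, linear programming duality gives the claim. ∎

**Lemma 5.2.** *Take $r$ chains of subsets of $[n]$ and an integer $\rho=O(d)$. Let $\mathcal N_\rho$ be the set of exponents of degree at most $K$ within distance $\rho$ of a member of some chain. There is $D(\rho)=O(d)$, depending only on $\rho,r,K$, such that:*

*(i) every $H$ supported in $\mathcal N_\rho$ satisfies $\|H\|\lesssim|J_{D(\rho)}H|$;*

*(ii) for every $\psi:\mathcal N_\rho\to[-1,1]$ there is a moderate $P\in U_{D(\rho)}$ with $Pz^u=\psi(u)z^u$ for all $u\in\mathcal N_\rho$.*

**Proof.** (i) If $d=K$, take $D(\rho)=K$ and expand the Taylor polynomial of $H$. Otherwise $d=\log_2(2r)$. Assume $H\ne0$ and start with $f(u)=H_u$.

To *forbid* the value $v$ at coordinate $a$ means to multiply $f$ by $u_a-v$. This makes $f$ zero where $u_a=v$ and does not decrease $|f|$ elsewhere. Let $l_a$ be the least nonnegative integer not forbidden at $a$. Call a set *heavy* if it carries at least a fraction $\tau=1/(8n^5)$ of the current $\|f\|_1$. Apply the following moves for as long as possible.

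1. If $\{u:u_a>\max(l_a,1)\}$ is heavy for some $a$, forbid the values $l_a,\dots,\max(l_a,1)$ at $a$.
2. Otherwise, if $\{u_a=1,u_b=0\}$ and $\{u_a=0,u_b=1\}$ are both heavy for some $a,b$, forbid $0$ at one of these coordinates and $1$ at the other. The choice is made below.

Each move uses at most two factors and retains at least a fraction $\tau$ of the norm. In particular, some point of the support always survives.

Move 1 increases $\sum_a\max(l_a-1,0)$. This sum is at most $\rho$, because a surviving point has $u_a\ge l_a$ for all $a$ and lies within $\rho$ of a binary vector. So move 1 occurs at most $\rho$ times.

To count move 2, let $h_c$ be the distance from chain $c$ to the set of nonnegative integer vectors with no forbidden value. Put $\Phi=\sum_c2^{-h_c}$. This potential starts at $r$, never increases, and stays at least $2^{-\rho}$.

Before move 2, both $0$ and $1$ are allowed at $a$ and $b$, so these coordinates contribute nothing to the distance of any chain member. After we forbid $0$ at $a$ and $1$ at $b$, they contribute at least one, unless the member has pattern $(1,0)$ there. The opposite choice has the same effect with pattern $(0,1)$. A chain cannot contain both patterns. One of the two choices therefore increases $h_c$ on chains that carry at least half of $\Phi$, and we make that choice. It multiplies $\Phi$ by at most $3/4$, so move 2 occurs at most $\log_{4/3}(r2^\rho)$ times.

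When no move applies, set aside the $n$ sets of move 1 and, for each pair $a,b$, one set of move 2 that is not heavy. Together they carry at most a fraction $n^2\tau$ of the norm. Each remaining support point has $u_a=l_a$ if $l_a\ge1$, and $u_a\in\{0,1\}$ otherwise. No two remaining points are incomparable, so they form a chain of at most $n+1$ points.

A product $\varphi_0$ of at most two factors $u_a$ and $1-u_b$ equals $1$ at the heaviest of these points and $0$ at the others. On the points set aside, $|\varphi_0|\le n^2$. Thus
$$\Big|\sum_uf(u)\varphi_0(u)\Big|\ge\Big(\frac{1-n^2\tau}{n+1}-n^4\tau\Big)\|f\|_1\ge\frac{\|f\|_1}{4n}.$$

Let $\varphi$ be the product of $\varphi_0$ and all factors used. Its degree is at most $D(\rho):=2\rho+2\lceil\log_{4/3}(r2^\rho)\rceil+2$. By (2),
$$\frac{\tau^{D(\rho)}}{4n}\|H\|\le\big|([\varphi]H)(\mathbf 1)\big|\lesssim|J_{D(\rho)}H|.$$

(ii) On polynomials supported in $\mathcal N_\rho$, part (i) gives $|\sum_u\psi(u)H_u|\lesssim|J_{D(\rho)}H|$. By the Hahn–Banach theorem, this functional equals $\sum_vc_v(\partial_z^vH)(\mathbf 1)$ for moderate coefficients $c_v$, with $v$ of degree at most $D(\rho)$. Take $P=\sum_vc_vz^v\partial_z^v$. ∎

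Define $j=\lfloor\log_2(q+1)\rfloor$ under (S1), $j=1$ under (S2), and $j=\max\{2,\lfloor\log_2(q+1)\rfloor\}$ under (S3). In all cases $\Delta\ge2j+1$. Also $j=O(d)$, since $\Delta\le K$ when $q\ge2$. If (S1) gives $j=1$, then $q\le2$ and (S2) holds as well.

**Lemma 5.3.**

*(i) For $P\in U_j$, the polynomials $Pz^A$ with $A$ final have pairwise disjoint supports.*

*(ii) Let $A$ be final, $a\in A$, $b\in[n]\setminus\{a\}$, and $u^*=A-e_a+e_b$. There is a polynomial $\varphi$ of degree at most $j$ that vanishes on all final states, with $|\varphi(u^*)|\ge1$ and $[\varphi]$ moderate.*

**Proof.** (i) Distinct final states are at distance at least $2\Delta>4j$.

(ii) Suppose $j\ge2$. If $b\in A$, take $\varphi=u_b(u_b-1)$. Otherwise $u^*$ is binary and is not a final state, and Lemma 5.1 applies with $M=q+1$.

If $j=1$, then (S2) holds. For each final state $B$, choose a pathway $p_B\in B$ that lies in no other final state. The linear functions
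$$\varphi_i(u)=u_i-\sum_{B\ni i}u_{p_B},\qquad i\in[n],$$
have integer coefficients and vanish on all final states. If they all vanished at $u^*$, we would have $e_b-e_a=\sum_B\lambda_BB$ for some numbers $\lambda_B$. Summing the coordinates gives $\sum_B\lambda_B=0$, so at least two $\lambda_B$ are nonzero. By (S2), the right side then has at least four nonzero coordinates, a contradiction. ∎

### 5.2. Proofs

**Proof of Theorem 2.1.** By (1), the two models have the same $F$. Use primes for the second model. The part of $F$ of highest degree is
$$T=\sum_{A\text{ final}}\mu_Az^A=\sum_{B\in\mathcal B}\mu'_Bz'^B,$$
where $\mathcal B$ consists of the final states of size $K$ of the second model. Thus $|\mathcal B|\le q$.

For every exponent $u^*\notin\mathcal B$, some $\varphi$ of degree at most $j$ vanishes on $\mathcal B$ but not at $u^*$. For binary $u^*$ this is Lemma 5.1. If $u^*_b\ge2$ and $j\ge2$, use $u_b(u_b-1)$. If $j=1$, then $\mathcal B$ consists of at most two sets of equal size, and its affine hull contains no other nonnegative integer vector.

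The operator $[\varphi]$ formed in the coordinates $z'$ lies in $U_j$ and annihilates $T$. By Lemma 5.3(i), it annihilates every final $z^A$. Hence $z'^{u^*}$ does not occur in the expansion of $z^A$ in the coordinates $z'$. The $q$ monomials $z^A$ therefore lie in the span of $\{z'^B:B\in\mathcal B\}$. By dimension, the two spans are equal and $|\mathcal B|=q$.

Each operator $z'_b\partial_{z'_b}$ preserves this span and moves $z$-exponents by at most $2$. It must therefore send each final $z^A$ to a multiple of itself. A common eigenvector of all these operators is a monomial in $z'$, so $z^A$ is proportional to some $z'^B$. Unique factorization and the normalization $\langle w_a,\mathbf 1\rangle=1$ identify their factors.

Every pathway of either model lies in a final state, so the models have the same pathways. The coefficients of $F$ in these coordinates give the same $\mu$. ∎

**Proof of Theorem 2.2.** We use two standard perturbation facts, stated in operator norm (Stewart and Sun, 1990).

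- **(P1)** Suppose the nonzero singular values of $L$ are at least $\kappa$ and $\|\hat L-L\|\le\zeta<\kappa/4$. Let $\hat\Pi$ project onto the right singular vectors of $\hat L$ with singular value below $\kappa/2$. Then $\hat\Pi$ has the same rank as the projector onto $\ker L$ and is within $O(\zeta/\kappa)$ of it.
- **(P2)** If $S$ diagonalizes an $n\times n$ matrix $B$, then the eigenvalues of $\hat B$ can be matched to those of $B$ within $2n\|S\|\|S^{-1}\|\|\hat B-B\|$.

Apply Lemma 5.2 to the $r$ chains of states. Put
$$D_0=D(0),\qquad D_1=D(2D_0+1),\qquad \rho=2D_0+2D_1+2j+2,\qquad D=D(\rho).$$
Every polynomial whose jet is tested in Steps 1–3 is supported in $\mathcal N_\rho$. For each of them, $\|H\|\lesssim|J_DH|\lesssim\|H\|$.

Let $\eta=\varepsilon^2\Lambda^{-C}$ for a sufficiently large constant $C$. Estimate the coefficients in (1) up to order $D'=D+D_0+\rho=O(d)$, which suffices for all jets used below. The products in (1) are bounded by $\gamma^{-D'}$. By Hoeffding's inequality, the stated number of samples gives accuracy $\eta$ in all coefficients with probability at least $1-\delta/2$. We assume this event. The norm bounds and gap thresholds used by the algorithm are fixed powers of $\Lambda$.

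*Step 1: the final states.* Let $F_t$ be the part of $F$ of degree $t$, and let $\Theta=\sum_gx_g\partial_{x_g}$. Solve a linear program for moderate $P_0,\dots,P_K\in U_{D_0}$ that minimize the largest absolute entry in the estimated jets of
$$(\Theta-t)P_tF\quad(0\le t\le K)\qquad\text{and}\qquad\sum_tP_tF-F.$$
By Lemma 5.2(ii), there are feasible operators with $P_tF=F_t$, and for them these polynomials vanish. The optimum is therefore $\lesssim\eta$. At the computed solution the true jets are $\lesssim\eta$, and so are the norms of these polynomials.

Since $(\Theta-t)P_tF=\sum_s(s-t)P_tF_s$, we get $\|P_tF_s\|\lesssim\eta$ for $s\ne t$. The part of degree $t$ of the last polynomial then gives $\|P_tF_t-F_t\|\lesssim\eta$. Thus $\|P_tF-F_t\|\lesssim\eta$, and we know the jet of every $F_t$ with error $\lesssim\eta$. Under (S1) or (S2) we have $T=F_K$, and the step is complete.

Under (S3), fix $t<K$ and write $F_t=T_t+I_t$, where $T_t$ collects the final states. Let $R_i$ range over the polynomials $\partial_{x_g}QF_{t+1}$, with $g\in[n]$ and $Q$ in the monomial basis of $U_{D_0}$. They have degree $t$ and are supported within $2D_0+1$ of the states of size $t+1$.

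Each nonfinal state $B$ of size $t$ extends to a state $B\cup\{a\}$. By Lemma 5.2(ii), $z^B=\partial_{z_a}QF_{t+1}$ for some moderate $Q\in U_{D_0}$. Hence $I_t$ is a moderate combination of the $R_i$.

A final state of size $t$ is at distance at least $2\Delta+1$ from every state of size $t+1$. Since $D_0$ and $D_1$ are $O(\log 2r)$, we can choose $C_0$ so that $\Delta>D_0+D_1$. Now minimize, over moderate $P\in U_{D_1}$ and moderate numbers $c_i$, the largest absolute entry in the estimated jets of
$$PR_i\quad(\text{all }i)\qquad\text{and}\qquad PF_t+\sum_ic_iR_i-F_t.$$
These can all be made zero: use Lemma 5.2(ii) on $\mathcal N_{2D_0+1}$, with $\psi$ the indicator of the final states. At the computed solution they therefore have norm $\lesssim\eta$. It follows that $\|PI_t\|\lesssim\eta$ and
$$\Big\|(PT_t-T_t)+\Big(\sum_ic_iR_i-I_t\Big)\Big\|\lesssim\eta.$$
The first bracket is supported within $2D_1$ of the final states of size $t$, and the second within $2D_0+1$ of the states of size $t+1$. These sets are disjoint, so $\|PF_t-T_t\|\lesssim\eta$. Summing over $t$ and adding $F_K$ gives the jet of $T$ with error $\lesssim\eta$.

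*Step 2: the equations.* Estimate the linear map $P\mapsto J_D(PT)$ on $U_j$. Let $Q_1,Q_2,\dots$ be orthonormal right singular vectors of the estimate for all singular values at most $\sqrt\eta$, including zero. Then:

- $\|Q_iT\|\lesssim\sqrt\eta$ for every $i$;
- every $P\in U_j$ with $PT=0$ lies within distance $\lesssim\sqrt\eta\,|P|$ of the span of the $Q_i$.

The second statement holds because the estimated map sends $P$ to a vector of norm $\lesssim\eta|P|$. No gap between singular values is needed here.

Identify a matrix $E$ with the operator $\sum_{g,h}E_{gh}x_g\partial_{x_h}$, which sends $\langle w,x\rangle$ to $\langle Ew,x\rangle$. In the coordinates $z$, write $E=\sum_{a,b}\xi_{ba}z_b\partial_{z_a}$. Define
$$\mathcal E=\{E:\xi_{ba}=0\text{ whenever }a\le N,\ b\ne a\},\qquad L(E)=\big(J_D(Q_iET)\big)_i .$$
Thus $\mathcal E$ consists of the matrices that have every pathway as an eigenvector.

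If $E\in\mathcal E$, then $ET$ is obtained from $T$ by multiplying each term by a number of size $\lesssim|E|$. Lemma 5.3(i) gives $\|Q_iET\|\lesssim|E|\,\|Q_iT\|$, and so
$$|L(E)|\lesssim\sqrt\eta\,|E|\qquad(E\in\mathcal E).\tag{3}$$

For arbitrary $E$, take $a\le N$, $b\ne a$, and a final state $A\ni a$. Since $\Delta\ge3$, the coefficient of $z^{A-e_a+e_b}$ in $ET$ is $\mu_A\xi_{ba}$. The operator $[\varphi]$ of Lemma 5.3(ii) annihilates $T$, so it is close to the span of the $Q_i$. Therefore
$$\theta|\xi_{ba}|\le\|[\varphi]ET\|\lesssim|L(E)|+\sqrt\eta\,|E|.$$
The distance from $E$ to $\mathcal E$ obeys the same bound. Since $\eta$ is small,
$$|E|\lesssim|L(E)|\qquad(E\perp\mathcal E).\tag{4}$$

By (3), our estimate of $L$ is within $\lesssim\sqrt\eta$ of $L\circ\Pi_{\mathcal E^\perp}$, where $\Pi$ denotes an orthogonal projector. By (4) and (P1), we obtain $\Pi_{\mathcal E}$ with error $\lesssim\sqrt\eta$.

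*Step 3: the pathways.* The derivative of $T$ in a direction $y$ is
$$\partial_yT=\sum_{A\text{ final}}\mu_A\sum_{a\in A}\langle w_a,y\rangle z^{A\setminus\{a\}}.$$
The monomials here are distinct. Hence the map $y\mapsto J_D(\partial_yT)$ has kernel $V^\perp$ and nonzero singular values $\gtrsim1$. By (P1), we obtain $N$, and $\Pi_V$ with error $\lesssim\eta$.

Draw a matrix $\Gamma$ with independent standard Gaussian entries, and put $B=(\Pi_{\mathcal E}\Gamma)\Pi_V$. Then $Bw_a=\lambda_aw_a$ for $a\le N$, and $B$ vanishes on $V^\perp$. It has an eigenbasis with moderate condition number.

Each $\lambda_a$, and each $\lambda_a-\lambda_b$ with $b\ne a$, is a linear functional on $\mathcal E$ that equals $1$ at the moderate element $z_a\partial_{z_a}$. It is therefore Gaussian with standard deviation $\gtrsim1$. For a suitable $\kappa\gtrsim1$, with probability at least $1/2$ all these numbers exceed $\kappa$ in absolute value and $|\Gamma|\le3n$.

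Accept a draw if $|\Gamma|\le3n$ and the $N$ eigenvalues of largest modulus of the computed matrix $\hat B$ are at least $\kappa/2$ from zero and from one another. By (P2), every draw of the kind just described is accepted, and every accepted draw has true gaps at least $\kappa/4$. With probability at least $1-\delta/2$, one of $\lceil\log_2(2/\delta)\rceil$ draws is accepted.

Let $y$ be a unit eigenvector of $\hat B$ for the eigenvalue matched to $\lambda_a$. Then $|(B-\lambda_a)y|\lesssim\sqrt\eta$. Expanding $y$ in the eigenbasis of $B$ shows that it is within $\lesssim\sqrt\eta$ of a multiple of $w_a$. Rescaling it to have coordinate sum $1$ gives $w_a$ with error $\lesssim\sqrt\eta$.

*Step 4: the progression.* Let $G(z_1,\dots,z_N)=\sum_A\mu_Az^A$. Since $G(\mathbf 1+y)=F(\mathbf 1+W^+y)$, where $W^+$ is the pseudoinverse, we now know $J_DG$ with error $\lesssim\sqrt\eta$. Let $\mu^{(i)}$ be the law of $A\cap[i]$. The jet of its generating polynomial is part of $J_DG$.

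Suppose we know the support of $\mu^{(i-1)}$, starting from $\{\emptyset\}$ for $i=1$. Take as candidates the sets $S$ and $S\cup\{i\}$ of size at most $K$, for $S$ in this support. There are at most $2/\theta$ candidates. They include the support of $\mu^{(i)}$ and lie within distance $1$ of $r$ chains.

Fit coefficients on the candidates to the estimated jet by least squares. By Lemma 5.2(i), the fit is within $\lesssim\sqrt\eta$ of $\mu^{(i)}$ in $\ell_1$. Thresholding at $\theta/2$ gives the support exactly. Only the support is passed to the next round, so errors do not accumulate. Round $N$ gives the states and $\mu$.

For large enough $C$, all final errors are at most $\varepsilon$. All programs and matrices have moderate size and are needed only to precision polynomial in $\eta$, which gives the running time. ∎

**Proof of Theorem 2.3.** Put $\widetilde W=W\operatorname{diag}(\gamma_g)$ and $\Sigma=\widetilde W^{\top}\Omega\widetilde W$, where
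$$\Omega_{ab}=\mathbf 1_{a\ne b}\Pr(a,b\in A)-\Pr(a\in A)\Pr(b\in A).$$
For $g\ne h$ we have $\Sigma_{gh}=\operatorname{Cov}(X_g,X_h)$. Pathways that occur together have disjoint supports, so $\Sigma_{gg}=-(\gamma_g\mathbf EY_g)^2$. Therefore
$$\alpha_g=\mathbf EX_g-\sqrt{-\Sigma_{gg}}.\tag{5}$$
It remains to recover the diagonal of $\Sigma$ from its other entries.

Let $\Pi$ project onto the row space of $\widetilde W$, and let $\Pi'=I-\Pi$. For any $M=\operatorname{diag}(m_g)$, the nuclear norm satisfies
$$\|\Sigma+M\|_*\ge\|\Sigma+\Pi M\Pi\|_*+\|\Pi'M\Pi'\|_*.$$
We have $\|\Pi M\Pi\|_*\le\sum_g\ell_g|m_g|$. Also $\sum_{h\ne g}(\Pi'_{gh})^2=\ell_g(1-\ell_g)$, so
$$\|\Pi'M\Pi'\|_*\ge\operatorname{tr}\big(\operatorname{sign}(M)\,\Pi'M\Pi'\big)\ge\sum_g(1-\ell_g)(1-2\ell_g)|m_g|.$$
Since $\ell_g\le1/4$, it follows that $\|\Sigma+M\|_*\ge\|\Sigma\|_*+\frac18\sum_g|m_g|$.

Take the empirical off-diagonal covariances, with error matrix $Z$, and choose the diagonal that minimizes the nuclear norm. This is a convex program. Its diagonal error $M$ satisfies $\|\Sigma+M\|_*\le\|\Sigma\|_*+2\|Z\|_*$, so $\sum_g|m_g|\le16\|Z\|_*$. Hoeffding's inequality and (5), with negative radicands replaced by zero, prove the first claim.

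For $\zeta\le\gamma/4$, using the estimated rates changes a product of $O(d)$ factors in (1) by at most $\zeta(2/\gamma)^{O(d)}$. Taking $\zeta=\eta(\gamma/2)^{O(d)}$ proves the second claim. ∎

The next two proofs use random codes. Let $C$ be a uniformly random $k$-dimensional subspace of $\mathbb F_2^K$. A fixed nonzero vector lies in $C$ with probability at most $2^{k-K}$, and in $C^\perp$ with probability at most $2^{-k}$. For $\lambda\le1/2$, at most $2^{h(\lambda)K}$ vectors have weight at most $\lambda K$, where $h$ is the binary entropy.

**Proof of Theorem 3.1.** (a) Take $K=2k$. Since $h(0.1)<0.469$, the probability that $C$ or $C^\perp$ has minimum distance at most $k/5$ is at most $2\cdot2^{-0.062k}$. This is less than $1$ for $k\ge17$. Fix a code for which neither does.

For each position $i\in[K]$ take two genes, with variables $x_i$ and $x'_i$. Put
$$f_{i0}=x_i+x'_i,\qquad f_{i1}=x_i,\qquad f'_{i0}=2x_i+x'_i,\qquad f'_{i1}=x'_i.$$
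Then $f'_{ib}=f_{i0}+(-1)^bf_{i1}$. Expanding the products and summing characters gives the MacWilliams identity (MacWilliams and Sloane, 1977):
$$\sum_{c\in C^\perp}\prod_if'_{ic_i}=|C^\perp|\sum_{c\in C}\prod_if_{ic_i}.$$

Divide both sides by their common value at $\mathbf 1$, and normalize each linear form. Each side becomes the generating polynomial of a mixture of $2^k$ final states with linearly independent pathways. Its separation is the minimum distance of the corresponding code.

Order the pathways by position, and let the stage be uniform on $[K]$ and independent of the subtype. Setting the variables in positions beyond $t$ to $1$ shows that the models agree at stage $t$. They therefore have the same law of $Y$, and hence of $X$ under common error rates. They have no common pathway. For the last claim, use $C=C^\perp=\{00,11\}$.

(b) Let the three subtypes begin with the following pairs of uniform pathways:
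$$(\{1,2\},\{4,5\}),\qquad(\{3,4\},\{6,1\}),\qquad(\{5,6\},\{2,3\}).$$
Extend each subtype by the same, arbitrarily large, number of pathways on new genes. Let subtype and positive stage be uniform. At stage $1$ the driver gene is uniform on $\{1,\dots,6\}$, both before and after the exchange. All later states are unchanged. ∎

**Proof of Theorem 3.2.** Since $h(0.2)<0.73$ and $h(0.01)<0.081$, a random code of length $10k$ and dimension $k$ has minimum distance above $2k$ and dual distance above $k/10$, except with probability at most $2^{-1.7k}+2^{-0.19k}<1$. Fix such a code $C$ and a coset $C'\ne C$.

Put $s=\lfloor n/(20k)\rfloor$. Give each position two sets of $s$ genes, labeled $0$ and $1$, with all sets disjoint. The subtype of a word $c$ uses, at position $i$, the uniform pathway on the set labeled $c_i$. Take the uniform mixtures over $C$ and over $C'$, with independent uniform stages in $[K]$. Both models have the stated parameters, and their final states are different.

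Let $\nu_b$ be the law of the observed genes of one position when set $b$ is hit, and let $\nu_*$ be their law when neither set is hit. Under $\nu_*$, the likelihood ratio $\nu_b/\nu_*$ is an average of $s$ independent variables with mean $1$ and variance
$$\chi=\frac{(1-2p)^2}{p(1-p)}.$$
Hence $\|\nu_b-\nu_*\|_1\le\sqrt{\chi/s}$. We can write $\nu_b=\nu+(-1)^b\omega$, where $\nu$ is a probability measure and $\|\omega\|_1\le\sqrt{\chi/s}$.

At stage $t$, expand $\bigotimes_{i\le t}(\nu+(-1)^{c_i}\omega)$ and average over $C$ or $C'$. The term with $\omega$ in the positions $S$ vanishes unless $S\in C^\perp$. The term $S=\emptyset$ is the same in both models. The total variation distance for one sample is therefore at most
$$2^{9k}(\chi/s)^{k/20},$$
a bound that holds trivially if $\chi>s$.

A test with the required success probability on $m$ samples needs $m$ times this distance to be at least $1/3$. Since $s\ge n/(40k)$, the claim follows for a sufficiently small $c_p$. ∎
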